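# Nearly Tight Memory Bounds for Local Outlier Detection in Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*. The incremental LOF (Local Outlier Factor) algorithm stores all $n$ current records of a stream. We determine how much of this memory is necessary. For every neighborhood size $2\le k\le n/8$, approximating the LOF of an arriving record within any fixed factor can require as many bits, up to a constant, as the raw data. This changes if each $k$-distance may be enlarged by a relative tolerance $\varepsilon$, both in the number of neighbors and in the radius. We give a randomized algorithm that computes the resulting scores within a factor $1+\varepsilon$ from $\tilde O(n/(\varepsilon^3k))$ stored records. It works in every metric space, on streams that do not depend on its random choices, and supports deletions and decaying weights. For $k\ge2$ and $n\ge k/\varepsilon^2$, we prove that $\Omega(\min\{n,n/(\varepsilon^3k)\})$ bits are necessary, even for insertions in three dimensions. Thus the bound is optimal up to logarithmic factors. For data without distance ties, we also approximate the unmodified LOF for most values of $k$, at records whose neighbors are denser by at most a bounded factor.**

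## I. INTRODUCTION

A detector that monitors network traffic or video must judge each record when it arrives, and it cannot keep the past indefinitely. For density-based detectors these requirements conflict. A record is suspicious when its surroundings are sparser than those of its neighbors, and any earlier record may turn out to be one of those neighbors.

Pokrajac, Lazarevic and Latecki [1] showed how to maintain the local outlier factor [2] under insertions and deletions. Their algorithm reproduces the static scores, but it keeps the whole data set. They also identified high dimensionality and exponentially decaying weights as directions for further work. Later algorithms bound the memory by summarizing old records [3, 4]. This leaves a basic question: how much must a detector remember if its scores are to be reliable on every stream?

We answer it as follows. Here $n$ bounds the number of current records, and $\tilde O$ hides logarithmic factors.

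- **Without tolerance, the data cannot be compressed.** For $2\le k\le n/8$, approximation within any fixed factor needs $\Omega(nDL)$ bits for points in $\mathbb R^D$ with $O(L)$-bit coordinates, once $L\ge\log(nD)$ (Theorem 3).
- **With tolerance $\varepsilon$, the memory is $\min\{n,n/(\varepsilon^3k)\}$, up to logarithmic factors.** The upper bound counts stored records and holds in every metric space, for streams fixed in advance (Theorem 1). The lower bound counts bits and holds in $\mathbb R^3$ for $k\ge2$ and $n\ge k/\varepsilon^2$ (Theorem 5). Tolerance is needed both in the neighbor count and in the radius (Theorems 3 and 4).
- **The unmodified LOF can be estimated for most $k$.** This holds without distance ties, at records whose neighbors have bounded relative density. The memory is proportional to $n/k$, with factors depending on the accuracy and on that bound, and logarithmic factors (Theorem 2).

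The exponent 3 has a simple origin. A group of $\varepsilon k$ neighbors, each $1/\varepsilon$ times denser than the scored record, contributes a constant to its score. Counting this group with relative error $\varepsilon$ takes $\varepsilon^{-2}$ samples, or one per $\varepsilon^3k$ records. Our algorithm chooses neighborhood radii so that nothing worse can happen. Our lower bound shows that no other kind of summary handles this case more cheaply.

## II. BACKGROUND

Related work falls into three groups.

1. *Summaries for streaming LOF.* MiLOF [3] replaces old records by cluster representatives, and DILOF [4] selects a subset intended to preserve density. To our knowledge, these methods have no guarantee that their scores approximate LOF on every stream.
2. *Sampling and sublinear structures.* Sampling has been used for distance-based outliers [5] and in ensembles of density-based detectors [6]. Har-Peled and Kumar [7] approximate the distance to the $k$-th nearest neighbor with $\tilde O(n/k)$ space in fixed dimension. Thus the scale $n/k$ is known for $k$-distances. LOF adds a difficulty: it averages the densities of the neighbors, and a single neighbor can dominate that average.
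3. *Streaming lower bounds.* We use the standard reduction from augmented indexing [8] and the encoding for Hamming distance of Jayram, Kumar and Sivakumar [9], applied in blocks as in [10]. Liu and Zhang [11] use indexing to prove linear lower bounds for other statistics of similarity graphs.

The new elements here are the radius selection rule, the stability argument of Theorem 2, and the geometric constructions behind the lower bounds.

Let $S$ be the current set of records, which are distinct points of a metric space with distance $d$. Each record $o$ has a weight $w(o)\in(0,1]$. Ordinary LOF has unit weights. We assume that the total weight is at least $2k+1$ whenever a score is requested. For $\kappa>0$, let $r_\kappa(p)$ be the least radius within which the records other than $p$ have total weight at least $\kappa$. With unit weights, $r_k$ is the $k$-distance.

For a radius function $\rho:S\to(0,\infty)$, put $N_\rho(p)=\{o\in S\setminus\{p\}:d(p,o)\le\rho(p)\}$ and

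$$W(p)=\sum_{o\in N_\rho(p)}w(o),\qquad T(p)=\sum_{o\in N_\rho(p)}w(o)\max\{d(p,o),\rho(o)\}.\tag{1}$$

The maximum in (1) is the *reachability distance*. Define

$$lrd(p)=\frac{W(p)}{T(p)},\qquad U(p)=\sum_{o\in N_\rho(p)}w(o)\,lrd(o),\qquad LOF_\rho(p)=\frac{U(p)T(p)}{W(p)^2}.\tag{2}$$

With unit weights and $\rho=r_k$, this is the original score of [2], which we denote by $LOF_k$.

**Definition 1.** A radius function is *$(\eta,\theta)$-admissible* if, for every $p\in S$,

$$r_k(p)\le\rho(p)\le(1+\theta)\,r_{(1+\eta)k}(p).$$

An *$(\eta,\theta,c)$-score* of $q$ is a number within a factor $c$ of $LOF_\rho(q)$ for some such $\rho$. An *$\varepsilon$-score* is an $(\varepsilon,\varepsilon,1+\varepsilon)$-score.

Admissibility changes only the radii. The sums still range over the full data set, and each neighborhood contains the true one.

Streams are fixed independently of the algorithm's random choices. At most $N$ records arrive in all. Weights never increase after arrival, and a deletion sets a weight to zero. The total weight is always at most $n$.

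## III. METHODOLOGY

We first give the algorithm, then compare it with the unmodified LOF, and finally prove the lower bounds.

### A. A bounded-memory incremental LOF algorithm

Fix $0<\varepsilon\le1/4$ and $0<\delta\le1/2$. For a sufficiently large absolute constant $C$, put

$$\pi=\frac{C\ln(N/\delta)}{\varepsilon^3k},\qquad j=\lceil(1+\varepsilon/2)\pi k\rceil.\tag{3}$$

The algorithm, shown in Fig. 1, keeps two independent samples. Sample $A$ determines the radii, and sample $B$ estimates the sums. Let $a(p)$ be the distance from $p$ to its $j$-th nearest point of $A$, counting $p$ itself if $p\in A$. By the triangle inequality, $a$ is 1-Lipschitz.

> **Maintenance.** For each of $A$ and $B$, give an arriving record $o$ an independent uniform number $u\in(0,1)$. Keep $o$ in that sample as long as $u\le\pi w(o)$.
>
> **Radius of $p$.** For $s>0$, let $\mu(s)$ be the minimum of $\varepsilon a(p)/4$ and all values $a(y)$ with $y\in A$ and $d(p,y)\le s$.
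> - Set $s=a(p)$.
> - While $\mu(s+2\mu(s))<\mu(s)/2$, replace $s$ by $s+2\mu(s)$.
> - Return $\rho(p)=s+\mu(s)$.
>
> **Score of $p$.** Evaluate (1) and (2) with these radii, summing only over $B$ and giving each of its records weight $1/\pi$.

*Fig. 1. The bounded-memory algorithm. The record being scored need not belong to either sample.*

The radius rule is in the spirit of ball growing [12]. If the boundary of a neighborhood touches a much denser cluster, the rule extends the neighborhood until it contains a substantial part of that cluster.

**Theorem 1.** Suppose that $\pi\le1$. In any metric space, at any fixed time, the following hold with probability at least $1-\delta$:

- the algorithm stores $O\big(n\log(N/\delta)/(\varepsilon^3k)\big)$ records;
- its radius function $\rho$ is $(\varepsilon,\varepsilon)$-admissible;
- for every $p\in S$ presented to it, its score is within a factor $1+\varepsilon$ of $LOF_\rho(p)$.

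The proof uses three lemmas and the following form of the Chernoff bound. Let $f\ge0$ be a function on a fixed set of records, with $\max f\le\Lambda\sum wf$. For $0<\beta\le1$, the sum of $f/\pi$ over a sample has relative error greater than $\beta$ with probability at most

$$2\exp\big(-\beta^2\pi/(3\Lambda)\big).\tag{4}$$

**Lemma 1.** If $\pi k\ge C\varepsilon^{-2}\ln(N/\delta)$, then with probability at least $1-\delta/3$ every $p\in S$ satisfies

$$r_k(p)\le a(p)\le r_{(1+\varepsilon)k}(p).\tag{5}$$

*Proof.* The other records at distance less than $r_k(p)$ have weight less than $k$. Except with probability $\exp(-\varepsilon^2\pi k/48)$, at most $(1+\varepsilon/4)\pi k$ of them lie in $A$. Adding $p$ leaves fewer than $j$, so $a(p)\ge r_k(p)$.

The records within distance $r_{(1+\varepsilon)k}(p)$ have weight at least $(1+\varepsilon)k$. With the same bound on the failure probability, at least $(1-\varepsilon/4)(1+\varepsilon)\pi k\ge(1+\varepsilon/2)\pi k$ of them lie in $A$. Their number is an integer, so it is at least $j$. A union bound over $p$ completes the proof. □

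**Lemma 2.** Let $a$ be any positive 1-Lipschitz function on $S$, and suppose that $a\le\rho\le(1+\varepsilon)a$. Then every reachability distance in $T(p)$ lies between $a(p)/2$ and $3a(p)$. In particular,

$$\frac1{3a(p)}\le lrd(p)\le\frac2{a(p)}.$$

*Proof.* Let $o\in N_\rho(p)$. Since $d(p,o)+\rho(o)\ge d(p,o)+a(o)\ge a(p)$, the larger of $d(p,o)$ and $\rho(o)$ is at least $a(p)/2$. Also $d(p,o)\le(1+\varepsilon)a(p)$, and therefore $\rho(o)\le(1+\varepsilon)(2+\varepsilon)a(p)\le3a(p)$. □

The next lemma shows that the radius rule prevents a single neighbor from dominating a score, however widely the densities vary.

**Lemma 3.** Assume (5). The radius rule terminates with $a(p)\le\rho(p)\le(1+\varepsilon)a(p)$, and

$$\max_{o\in N_\rho(p)}lrd(o)\le\frac{288}{\varepsilon k}\,U(p).\tag{6}$$

*Proof.* The function $\mu$ takes finitely many values, all positive, and each iteration more than halves its current value. Hence the loop terminates. Since initially $\mu\le\varepsilon a(p)/4$, the increments, including the final one, sum to at most $\varepsilon a(p)$.

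Let $s$ be the final value, and write $\mu=\mu(s)$. We claim that

$$a(o)\ge\mu/4\quad\text{for every }o\in N_\rho(p).\tag{7}$$

Otherwise, let $y$ be the point of $A$ nearest to $o$. Then $d(o,y)\le a(o)<\mu/4$, so $a(y)<\mu/2$ and $d(p,y)\le s+2\mu$. This contradicts the termination of the loop.

Next we claim that

$$\sum_{o\in N_\rho(p)}\frac{w(o)}{a(o)}\ge\frac{\varepsilon k}{12\mu}.\tag{8}$$

Suppose first that $\mu=\varepsilon a(p)/4$. The neighborhood has weight at least $k$, and its members satisfy $a(o)\le3a(p)=12\mu/\varepsilon$. This gives (8).

Otherwise $\mu=a(y)$ for some $y\in A$ with $d(p,y)\le s$. By (5), the records within distance $\mu$ of $y$ have weight at least $k$. They all lie within distance $s+\mu=\rho(p)$ of $p$. Each satisfies $a(o)\le2\mu<a(p)$, so none of them is $p$. They contribute at least $k/(2\mu)$, which again gives (8).

By Lemma 2, (7) bounds the left side of (6) by $8/\mu$, and (8) gives $U(p)\ge\varepsilon k/(36\mu)$. □

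*Proof of Theorem 1.* Condition on a sample $A$ that satisfies (5). This fixes $\rho$ on all of $S$, independently of $B$. By Lemma 3, $\rho$ is admissible.

Apply (4) with $\beta=\varepsilon/10$ to $W(p)$, $T(p)$ and $U(p)$, using the true values $lrd(o)$ in the last sum. By Lemmas 2 and 3, we may take $\Lambda=1/k$, $6/k$ and $288/(\varepsilon k)$, respectively. By (3) and a union bound, with probability at least $1-\delta/3$ all three estimates have relative error at most $\beta$ for every $p$.

On this event, each estimated density is within a factor $(1-\beta)^{-2}$ of its true value. After substituting these densities, the estimate of $U(p)$ is within a factor $(1-\beta)^{-3}$. The estimate of $UT/W^2$ is therefore within a factor $(1-\beta)^{-6}\le1+\varepsilon$.

Finally, $|A|+|B|$ has mean at most $2\pi n$. By the Chernoff bound, it exceeds $4\pi n$ with probability at most $\delta/3$. □

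**Corollary 1.** Let $m=|A|+|B|$. A record can be scored with $O(m)$ distance evaluations and $O(m\log m)$ further operations. A change of the samples costs $O(m^2\log m)$ operations, counting a distance evaluation as one. Each record enters a sample with probability at most $2\pi$.

*Proof.* Store $a$ on $A$, and store $\rho$ and the estimated densities on $B$. To score $p$, sort the sampled records by distance from $p$. Prefix minima give $\mu$, and further sweeps give the radius and the sums. After a change, recompute $a$, then $\rho$, then the densities in the same way. □

### B. Accuracy for the unmodified LOF

If local density ratios are bounded, the radius rule can be omitted. The tolerance in the neighbor count then has little effect for most $k$. Although $LOF_k$ is not monotone in $k$, it is built from ratios of quantities that are.

**Theorem 2.** Let $S$ consist of more than $4K$ records of unit weight in any metric space. Suppose that the distances from each record to the others are distinct, and that the ratio of the largest to the smallest distance is at most $\Delta$. Given $t\ge1$ and $\alpha,\gamma,\delta\in(0,1/2]$, there is a streaming algorithm with the following properties, with probability at least $1-\delta$.

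- It stores
$$O\left(\frac nK\Big(\frac{t\log(3\Delta)}{\alpha\gamma}\Big)^2\log\frac N\delta\right)$$
records.
- For every $q\in S$ and all but $\alpha K$ integers $k\in[K,2K)$, it estimates $LOF_k(q)$ with relative error at most $\gamma$, provided that $lrd_k(p)\le t\,lrd_k(q)$ for the $2k$ nearest neighbors $p$ of $q$.

*Proof.* Choose a large constant $C_1$ and then a large constant $C_2$. Put

$$\varepsilon=\frac{\alpha\gamma}{C_1t\ln(3\Delta)},\qquad\pi=\frac{C_2\ln(N/\delta)}{\varepsilon^2K}.$$

If $\pi>1$, store $S$. Otherwise $\varepsilon K\ge1$, and we use Fig. 1 with this $\pi$ and with $\rho=a$. The same samples serve every $k$. By Lemma 1, applied with $\delta/N$, we may assume (5) for all $k\in[K,2K)$.

Let $T_k$ and $T_a$ denote the sum $T$ for $\rho=r_k$ and $\rho=a$. Put $k^+=\lceil(1+\varepsilon)k\rceil$. Enlarging the radii adds terms to $T$ and does not decrease existing ones. Thus $T_k$ is nondecreasing in $k$, and $T_k\le T_a\le T_{k^+}$.

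Define $H_k(p)=\ln(T_{k^+}(p)/T_k(p))$. Since $k^+-k\le3\varepsilon K$, telescoping gives

$$\sum_{k=K}^{2K-1}H_k(p)\le3\varepsilon K\ln\frac{T_{3K}(p)}{T_K(p)}\le3\varepsilon K\ln(3\Delta).$$

Fix $q$, let $P$ be the set of its $2K$ nearest neighbors, and put

$$Z_k=H_k(q)+\frac1K\sum_{p\in P}H_k(p).$$

The average of $Z_k$ over $k$ is at most $9\varepsilon\ln(3\Delta)$. By Markov's inequality, $Z_k\le9\gamma/(C_1t)$ for all but $\alpha K$ values of $k$.

Fix such a $k$ for which the density condition holds. Since there are no ties, $LOF_k(q)$ is the average of $T_k(q)/T_k(p)$ over the $k$ nearest neighbors $p$ of $q$. Moreover, every set $N_a(p)$ has between $k$ and $(1+2\varepsilon)k$ members. Consequently, $LOF_a(q)$ is within a factor $(1+2\varepsilon)^2$ of

$$V=\frac1k\sum_{p\in N_a(q)}\frac{T_a(q)}{T_a(p)}.$$

Each term lies between $e^{-H_k(p)}$ and $e^{H_k(q)}$ times $T_k(q)/T_k(p)$, and this last ratio is at most $t$. Using $e^{-x}\ge1-x$, we obtain

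$$LOF_k(q)-tZ_k\le V\le e^{Z_k}\big(LOF_k(q)+2\varepsilon t\big).$$

With unit weights $r_k$ is 1-Lipschitz, so Lemma 2 shows that both $LOF_k(q)$ and $LOF_a(q)$ are at least $1/12$. For large $C_1$, the relative difference between them is therefore at most $\gamma/3$.

It remains to control the sampling error. Every $p\in N_a(q)$ satisfies $lrd_a(p)\le6t\,lrd_a(q)$. Since $LOF_a(q)\ge1/12$, (4) applies to $U(q)$ with $\Lambda=72t/k$. Repeat the proof of Theorem 1 with $\beta=\gamma/30$, taking a union bound over records and values of $k$. The estimate is then within a factor $1+\gamma/3$ of $LOF_a(q)$, and the samples contain $O(\pi n)$ records. □

### C. Lower bounds on memory

In this subsection a *detector* reads an insertion-only stream of at most $n$ records of unit weight, once. On every such stream, it must score the last record correctly with probability at least $2/3$. Its memory may contain arbitrary information, and its random bits are free.

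We use the following standard fact.

**Lemma 4.** Alice holds $J$ independent uniform bits and sends one message to Bob. They share independent randomness. Suppose that Bob can recover each bit with probability at least $0.6$, given the preceding bits. Then the message needs $\Omega(J)$ bits.

*Proof.* Condition on the shared randomness. By the chain rule and Fano's inequality, the mutual information between the message and Alice's bits is at least $J(1-h_2(0.4))$, where $h_2$ is the binary entropy. □

In each application, Alice supplies the start of the stream and sends the detector's memory to Bob, who supplies the rest. A *group at $z$* consists of distinct records within a small distance $\xi$ of $z$.

We first show that tolerance in the neighbor count alone does not help.

**Theorem 3.** Let $2\le k\le n/8$, $0\le\eta\le1/2$ and $c\ge1$, and let $D,L$ be positive integers. A detector returning $(\eta,0,c)$-scores in $\mathbb R^D$ needs $\Omega(nDL)$ bits, even when the coordinates have $O(L+\log(cnD))$ bits.

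*Proof.* Let $\lambda$ be the largest power of two not exceeding $2^{-L}/(100c^2kD)$, and put $\xi=\lambda2^{-L-4}$. Alice inserts the $\lfloor n/2\rfloor$ records $10ie_1+\lambda x^{(i)}$. The coordinates of $x^{(i)}$ are $L$-bit fractions in $[0,1)$ that hold her input, with the most significant bits first.

Suppose Bob wants a bit of coordinate $h$ of one record. Translate so that this record is $p=\lambda x$. Knowing the preceding bits, he need only decide whether $x_h<v$, for a known midpoint $v$ between consecutive multiples of $2^{-L}$. Put $q=(\lambda v-1)e_h$. Bob inserts:

- a group of $k-1$ records at $q-\frac34e_h$ and a group of $k$ records at $q-e_h$, which we call the *sparse records*;
- a group of $2k$ records at $2\lambda e_h$;
- the record $q$.

These are $4k\le n/2$ records. Since $2k-1\ge(1+\eta)k$, every admissible radius satisfies $\rho(q)\le1+\xi$. Thus $N_\rho(q)$ excludes the group at $2\lambda e_h$. Also

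$$0\le d(q,p)^2-1-2\lambda(x_h-v)\le\lambda^2D.$$

As $|x_h-v|\ge2^{-L-1}$, we have $d(q,p)<1-\xi$ if $x_h<v$, and $d(q,p)>1+\xi$ otherwise.

If $x_h>v$, then $N_\rho(q)$ contains only sparse records. These records and $q$ have radii between $1/5$ and $1+\xi$, and their neighborhoods contain no other records. Hence $LOF_\rho(q)\le6$.

If $x_h<v$, then $p$ is among the $k$ nearest neighbors of $q$. The group at $2\lambda e_h$ ensures that every reachability distance in $T(p)$ is at most $4\lambda\sqrt D$. The record $q$ has at most $2k$ neighbors, all at distance at least $1/2$. Therefore

$$LOF_\rho(q)\ge\frac1{16k\lambda\sqrt D}>6c^2.$$

An estimate within a factor $c$ distinguishes the two cases. Lemma 4 applies with $J=\lfloor n/2\rfloor DL$. □

The case $\eta=0$ of the next theorem shows that tolerance in the radius alone also requires linear memory.

**Theorem 4.** Let $2\le k\le n/8$, $0\le\eta\le1/2$, $\theta\ge0$ and $c\ge1$. A detector returning $(\eta,\theta,c)$-scores on the line needs $\Omega(n/(1+\eta k))$ bits.

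*Proof.* Put $b=\lceil\eta k\rceil+1$, and choose $\lfloor n/(2b)\rfloor$ locations spaced $10(1+\theta)$ apart. Let $s=1/(200c^2k^3(1+\theta)^2)$. Alice has one bit per location. If it is 1, she inserts records at offsets $s,2s,\dots,bs$ from that location.

To read a bit, Bob inserts $k-1$ records at offsets $-s,\dots,-(k-1)s$ and a cluster of $2k$ records at offsets $1+s,\dots,1+2ks$. He then inserts $q$ at offset 0.

If the bit is 1, there are $k+b$ equally spaced records around $q$, including $q$. Their admissible radii lie between $ks/2$ and $3ks(1+\theta)$, so their neighborhoods stay within this set. Hence $LOF_\rho(q)\le6(1+\theta)$.

If the bit is 0, then $N_\rho(q)$ contains a member of the cluster and none of Alice's records. Thus $W(q)\le3k$, $T(q)\ge1$ and $U(q)\ge1/(2ks(1+\theta))$. It follows that

$$LOF_\rho(q)\ge\frac1{18k^3s(1+\theta)}>6c^2(1+\theta).$$

Bob can distinguish the cases, and Lemma 4 applies. □

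We now match Theorem 1, including its dependence on $\varepsilon$.

**Theorem 5.** Let $0<\varepsilon\le1/4$, $k\ge2$ and $n\ge k/\varepsilon^2$. A detector returning $\varepsilon$-scores in $\mathbb R^3$ needs

$$\Omega\left(\min\Big\{n,\frac n{\varepsilon^3k}\Big\}\right)$$

bits, even when the coordinates have $O(\log n)$ bits.

The proof uses a configuration whose score encodes an inner product. We will choose a large constant $\Gamma$, and then a small constant $\varepsilon_0\le\Gamma^{-2}$. For now, assume that $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-3}$. Put $g=\Gamma\varepsilon$ and $\xi=\varepsilon^3$.

For an absolute constant $0<c_0\le1$ and $m=\lfloor c_0/g^2\rfloor$, the hemisphere $\{u:|u|=1,\ u\cdot e_3\ge0\}$ contains $2m$ points at mutual distance at least $20g$. Call them $u_{i,\sigma}$, where $1\le i\le m$ and $\sigma=\pm1$. Put $b=\lceil gk/m\rceil$. Since $gk\ge m$,

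$$gk\le mb\le2gk\le k/2.\tag{9}$$

For $x,y\in\{\pm1\}^m$, the configuration consists of $q=0$ and the following groups.

1. *Signal groups:* $b$ records at $(1-g)u_{i,x_i}$, for each $i$.
2. *Dense groups:* $2k$ records at $(1+g)u_{i,y_i}$ and $2k$ records at $(1+3g)u_{i,-y_i}$, for each $i$.
3. A *boundary group:* $\lceil(1+\varepsilon)k\rceil-mb$ records at $-e_3$.
4. An *anchor group:* $2k$ records at $-\frac32e_3$.

Any other records are at distance at least 8 from $q$. Only the signal groups depend on $x$.

**Lemma 5.** Every $\varepsilon$-score of $q$ differs from

$$2\Big(1-\frac{mb}k\Big)+\frac b{8gk}\big(3m+\langle x,y\rangle\big)\tag{10}$$

by at most $c_1\varepsilon$, where $c_1$ is an absolute constant independent of $\Gamma$.

*Proof.* Let $\rho$ be admissible. All constants implicit in $O(\cdot)$ below are absolute.

The $mb<k$ signal records are the records nearest to $q$. Together with the boundary group they number $\lceil(1+\varepsilon)k\rceil$. Hence

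$$1-\xi\le\rho(q)\le(1+\varepsilon)(1+\xi)<1+g-\xi.$$

Thus $N_\rho(q)$ consists of all signal records and $k-mb+O(\varepsilon k)$ boundary records. In particular, $W(q)=(1+O(\varepsilon))k$.

Records in the dense and anchor groups have radii $O(\xi)$. A record in signal group $i$ has fewer than $k$ companions in its own group. The dense group in its direction is at distance $h_i\pm2\xi$, where $h_i=2g$ if $x_i=y_i$ and $h_i=4g$ otherwise. All remaining groups are farther than $10g$. Its radius, and every reachability distance in its sum $T$, therefore equal $(1+O(\varepsilon))h_i$. Its density is $(1+O(\varepsilon))/h_i$.

By (9), the boundary group has at most $k$ records. The same argument, using the anchor group, shows that their radii are $1/2+O(\varepsilon)$ and their densities are $2+O(\varepsilon)$. Consequently,

$$U(q)=(1+O(\varepsilon))\Big(2(k-mb)+b\sum_i\frac1{h_i}\Big),\qquad\frac1{h_i}=\frac{3+x_iy_i}{8g}.$$

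The reachability distance from $q$ is $1-g\pm\xi$ for a signal record and $1\pm\xi$ for a boundary record. Since $gmb/k\le2g^2\le2\varepsilon$, we have $T(q)=(1+O(\varepsilon))k$.

Substituting in (2) gives (10) up to a factor $1+O(\varepsilon)$. By (9), the expression (10) is at most 3, so the error is $O(\varepsilon)$. The further factor $1+\varepsilon$ allowed in a score adds $O(\varepsilon)$. □

*Proof of Theorem 5.* First keep the assumptions $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-3}$. The coefficient of $\langle x,y\rangle$ in (10) is at least $1/(8m)$. Since $\varepsilon\sqrt m\le1/\Gamma$, for large $\Gamma$ an $\varepsilon$-score determines $\langle x,y\rangle$ with error at most

$$8c_1\varepsilon m\le\sqrt m.\tag{11}$$

Choose an odd integer $\ell$ between $m/200$ and $m/100$, which is possible for small $\varepsilon_0$. Alice divides her input into $M=\lfloor n/(2mb)\rfloor$ blocks of $\ell$ signs. Following [9], the players share independent uniform vectors $R_1,\dots,R_m\in\{\pm1\}^\ell$. For each block $z$, Alice sets $x_i=\operatorname{sign}\langle z,R_i\rangle$ and inserts the corresponding signal groups. The centers used for different blocks are spaced 10 apart. She inserts at most $n/2$ records.

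To recover coordinate $h$ of a block $z$, Bob sets $y_i=(R_i)_h$ and completes the configuration at that block's center, inserting $q$ last. He uses at most $8mk\le8k/(\Gamma^2\varepsilon^2)\le n/2$ records.

Given $z$, the variables $z_hx_iy_i$ are independent signs. Their common mean is the probability that the other $\ell-1$ terms of $\langle z,R_i\rangle$ sum to zero, namely

$$2^{-(\ell-1)}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}.$$

Thus $z_h\langle x,y\rangle$ has mean at least $7\sqrt m$ and variance at most $m$. By Chebyshev's inequality, it exceeds $\sqrt m$ with probability at least $35/36$. By (11), the sign of Bob's estimate of $\langle x,y\rangle$ equals $z_h$ with probability at least $2/3-1/36>0.6$.

Since $b=O(\varepsilon^3k)$, Lemma 4 gives the lower bound

$$\Omega(M\ell)=\Omega(n/b)=\Omega\big(n/(\varepsilon^3k)\big).$$

It remains to remove the two assumptions. If $\varepsilon>\varepsilon_0$, Theorem 4 gives $\Omega(n/k)$, which suffices. If $k<\varepsilon_0^{-3}$, it gives $\Omega(n)$. In the remaining case $\varepsilon_0^{-3}\le k<\varepsilon^{-3}$, put $\varepsilon'=k^{-1/3}\in(\varepsilon,\varepsilon_0]$. Every $\varepsilon$-score is an $\varepsilon'$-score, so the argument above gives $\Omega(n)$.

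Finally, $\varepsilon\ge n^{-1/2}$, so all records can be placed on a grid whose coordinates have $O(\log n)$ bits. □

## IV. CONSEQUENCES FOR STREAM MONITORING

We report no experiments. The following statements are direct consequences of Section III.

### A. The memory requirement

**Corollary 2.** Let $0<\varepsilon\le1/4$, $k\ge2$ and $n\ge k/\varepsilon^2$, and put $Q=\min\{n,n/(\varepsilon^3k)\}$. Consider insertion-only streams in any fixed dimension $D\ge3$, with $O(\log n)$-bit coordinates. The optimal memory for $\varepsilon$-scores is between $\Omega(Q)$ and $O(Q\log^2n)$ bits.

*Proof.* Theorem 5 gives the lower bound. For the upper bound, apply Theorem 1 with $N=n$ and $\delta=1/3$, stopping if the samples become too large. The sampling numbers need not be retained, since weights do not change. If $\pi>1$, store all records. □

Thus, for the small constant values of $k$ used in [1], no summary of $o(n)$ bits is reliable on every stream. A detector that needs a worst-case guarantee with less memory must let $k$ grow.

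### B. Windows and exponential decay

Theorem 1 applies to sliding windows, with $n$ equal to the window length, and to arbitrary deletions of records or blocks.

It also covers the exponential decay suggested in [1], with scores defined by (1) and (2). Suppose that one record arrives per step and that a record of age $i$ has weight $e^{-i/\tau}$, where $\tau\ge1$. The total weight is at most $\tau+1$. When $\pi\le1$, the memory is therefore $O(\tau\log(N/\delta)/(\varepsilon^3k))$ records. In each setting, replacing $\delta$ by $\delta/N$ makes the guarantee hold at all arrival times simultaneously.

### C. Changes in the scores of old records

A dense cluster inserted inside normal data reveals itself by raising the scores of older records nearby [1]. The algorithm can monitor such changes by scoring the members of $B$.

To see this, fix a time and a threshold, and condition on $A$. The set of records whose $LOF_\rho$ exceeds the threshold is then fixed. If its weight is at least $\varepsilon^3k$, the probability that $B$ misses it is at most $\exp(-\pi\varepsilon^3k)\le\delta$.

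## V. CONCLUSIONS AND FUTURE WORK

In the worst case, keeping essentially the whole data set is necessary even for a coarse approximation of LOF. A small tolerance in both the neighbor count and the radius reduces the requirement to $\min\{n,n/(\varepsilon^3k)\}$, up to logarithmic factors, under the conditions of Corollary 2. The number of records stored by the algorithm does not depend on the dimension or on the range of distances.

Several questions remain open. We have not closed the logarithmic gap, or determined the dependence on $\varepsilon$ in one and two dimensions or for $n<k/\varepsilon^2$. The upper bounds do not cover an adversary who chooses records after seeing earlier scores. Finally, the constants in our analysis are large, and it would be useful to measure how much memory the radius rule needs on real data.
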